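# THE DECOMPOSITION RELATIVE TO CONVEX SETS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**1.** Let $P$ be the closest-point map on a closed convex set in a Hilbert space. Nashed [**9**, Theorem 3] showed that every $u$ has exactly one decomposition $u=x+Px$, that $x$ varies continuously with $u$, and that $x$ is the limit of an averaging iteration whose parameters lie in an interval $[a,1-a]$, $a>0$. He asked [**9**, Remark 3] whether convergence of this iteration characterizes the strictly convex reflexive spaces.

We answer the question for Banach spaces. With his parameters, the iteration is always defined and *weakly* convergent if and only if the space is strictly convex and reflexive. It is always defined and *norm* convergent if and only if the space has, in addition, the Kadec–Klee property (Theorem 2). We also determine exactly which sequences of parameters in $(0,1)$ work in all such spaces (Theorems 1 and 3). The convergence proof uses no continuity or monotonicity of $P$, and it tolerates errors in the projections that tend to zero.

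**2.** Throughout, $X$ is a real Banach space (a complex space is regarded as a real one) and $C\subset X$ is nonempty, closed and convex. The space has the *Kadec–Klee property* if $v_j\rightharpoonup v$ and $\|v_j\|\to\|v\|$ imply $\|v_j-v\|\to0$. Given $u,x_0\in X$ and numbers $0<\alpha_n<1$, Nashed's iteration is

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_n(u-c_n),\qquad n=0,1,\dots,\tag{1}$$

where $c_n$ is a point of $C$ closest to $x_n$. Put $\beta_n=\min\{\alpha_n,1-\alpha_n\}$. We call $(\alpha_n)$ *admissible* if $\sum\alpha_n=\infty$ and there is a constant $M$ such that

$$\sum_{n\in I}\alpha_n\le M\Big(1+\sum_{n\in I}\beta_n\Big)\quad\text{for every finite interval } I \text{ of indices.}\tag{2}$$

Every sequence with $\sum\alpha_n=\infty$ and $\limsup\alpha_n<1$ is admissible. This includes the sequences of [**9**].

Iterations of this form for $x+Tx=u$ were later studied for monotone $T$ in Hilbert space [**2**], [**6**], and under accretivity hypotheses in Banach spaces (for instance [**4**]). Those results do not cover closest-point maps in general. Brown [**1**] found a strictly convex reflexive space in which $P$ is discontinuous for a certain subspace. There $(I+P)^{-1}=I-\frac12P$ is discontinuous, so $P$ is not accretive either. The spaces in which all closest-point maps on closed convex sets are continuous were studied by Oshman [**10**] and Vlasov [**12**].

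We recall two known facts about a strictly convex reflexive space, where $P$ is everywhere defined and single-valued. The first, from [**9**, Remark 3], is that $x+Px=u$ has the unique solution

$$x=u-P(u/2).\tag{3}$$

Indeed, for $c,c'\in C$ we have

$$\|u-c-c'\|=2\left\|\tfrac u2-\tfrac{c+c'}2\right\|,\qquad \left\|\tfrac u2-c'\right\|\ge\|u-c-c'\|-\left\|\tfrac u2-c\right\|,$$

so $c$ is closest to $u-c$ exactly when it is closest to $u/2$.

The second fact (cf. [**7**]) is that a minimizing sequence for the distance from $v$ to $C$ converges weakly to $Pv$, since each of its weak cluster points is a closest point. Under the Kadec–Klee property it converges in norm. If $u_j\to u$, then $P(u_j/2)$ is minimizing for $u/2$. Hence (3) is a norm-to-weak continuous function of $u$, and it is norm continuous under the Kadec–Klee property.

It is convenient to put

$$K=C-\tfrac u2,\qquad y_n=\tfrac u2-x_n,\qquad z_n=c_n-\tfrac u2 .$$

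Then $z_n$ is a point of $K$ closest to $-y_n$, and (1) reads

$$y_{n+1}=(1-\alpha_n)y_n+\alpha_nz_n.\tag{4}$$

Define

$$d=\operatorname{dist}(0,K),\quad S(y)=\operatorname{dist}(y,K),\quad D(y)=\operatorname{dist}(-y,K),\quad E=S+D-2d.$$

The functions $S$ and $D$ are convex, and convexity of $S$ gives $E\ge0$. The following inequality takes the place of monotonicity. It holds in every normed space.

LEMMA 1. *Let $z\in K$ and $\|y+z\|\le D(y)+\varepsilon$. Let $0<\alpha<1$, $\beta=\min\{\alpha,1-\alpha\}$ and $y'=(1-\alpha)y+\alpha z$. Then*

$$S(y')\le(1-\alpha)S(y),\qquad E(y')\le(1-\beta)E(y)+\alpha\varepsilon .$$

PROOF. The first inequality follows from convexity of $S$. Put $m=(y+z)/2$. The triangle inequality gives

$$D(m)\le\|m\|+d\le\tfrac12(D(y)+\varepsilon)+d,$$

$$D(z)\le\|y+z\|+S(y)\le D(y)+S(y)+\varepsilon .$$

If $\alpha\le\frac12$, write $y'=(1-2\alpha)y+2\alpha m$. Convexity of $D$ yields

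$$D(y')\le(1-\alpha)D(y)+2\alpha d+\alpha\varepsilon .$$

If $\alpha>\frac12$, write $y'=(2\alpha-1)z+2(1-\alpha)m$. Then

$$D(y')\le\alpha D(y)+(2\alpha-1)S(y)+2(1-\alpha)d+\alpha\varepsilon .$$

In either case, add the first inequality and subtract $2d$. ∎

We also need a summability lemma of Toeplitz type.

LEMMA 2. *Let $(\alpha_n)$ be admissible, and let $r_n,\varepsilon_n\ge0$ satisfy $\varepsilon_n\to0$ and $r_{n+1}\le(1-\beta_n)r_n+\alpha_n\varepsilon_n$. Then $r_n\to0$.*

PROOF. Fix $n$, and put $B_k=\sum_{k<i<n}\beta_i$ for $k<n$. For each integer $j\ge0$, the indices $k$ with $j\le B_k<j+1$ form an interval on which $\sum\beta_k\le\frac32$. By (2),

$$\sum_{k<n}\alpha_k\prod_{k<i<n}(1-\beta_i)\le\sum_{k<n}\alpha_ke^{-B_k}\le\tfrac52M\sum_{j\ge0}e^{-j}\le4M.$$

Therefore, for $n>N$,

$$r_n\le r_N\prod_{N\le i<n}(1-\beta_i)+4M\sup_{k\ge N}\varepsilon_k .$$

Admissibility implies $\sum\beta_i=\infty$. Let $n\to\infty$ and then $N\to\infty$. ∎

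THEOREM 1. *Let $X$ be strictly convex and reflexive, and let $(\alpha_n)$ be admissible. For arbitrary $u,x_0\in X$, define $x_n$ by* (1), *where the points $c_n\in C$ need only satisfy*

$$\|x_n-c_n\|\le\operatorname{dist}(x_n,C)+\varepsilon_n,\qquad\varepsilon_n\to0 .$$

*Then $x_n\rightharpoonup x$ and $c_n\rightharpoonup Px$, where $x+Px=u$. If $X$ has the Kadec–Klee property, both sequences converge in norm.*

PROOF. Let $p$ be the point of least norm in $K$. By (3), $y_n-p=x-x_n$ and $z_n-p=c_n-Px$. Lemmas 1 and 2 give $S(y_n)\to0$ and $E(y_n)\to0$.

Put $m_n=(y_n+z_n)/2$. Let $k_n\in K$ be the midpoint of $z_n$ and the point of $K$ closest to $y_n$. Then

$$\|k_n-m_n\|=\tfrac12S(y_n),\qquad\|k_n\|\le d+\tfrac12\big(E(y_n)+\varepsilon_n\big).\tag{5}$$

Thus $(k_n)$ is a minimizing sequence for the distance from $0$ to $K$. Consequently $m_n\rightharpoonup p$, and $m_n\to p$ under the Kadec–Klee property. By (4),

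$$y_{n+1}-p=(1-2\alpha_n)(y_n-p)+2\alpha_n(m_n-p),\tag{6}$$

and $|1-2\alpha_n|=1-2\beta_n$. Lemma 2, applied to $r_n=|\ell(y_n-p)|$ for each $\ell\in X^*$, shows that $y_n\rightharpoonup p$. Under the Kadec–Klee property we apply it to $r_n=\|y_n-p\|$ instead. The assertions about $c_n$ follow from $z_n=2m_n-y_n$. ∎

COROLLARY. *Suppose that the modulus of convexity of $X$ satisfies $\delta_X(t)\ge ct^q$ for $0<t\le2$, where $c>0$ and $q\ge2$. If the projections are exact and $0<a\le\alpha_n\le1-a$, then*

$$\|x_n-x\|\le\frac{1+2c^{-1/q}}{a}\,R\,(1-a)^{n/q},\qquad R=\|x_0-\tfrac u2\|+\operatorname{dist}(\tfrac u2,C).$$

*In particular, the convergence is geometric in $L^s$, $1<s<\infty$, with $q=\max\{2,s\}$.*

PROOF. Put $\kappa=1-a$. By Lemma 1, $S(y_n)\le\kappa^nR$ and $E(y_n)\le2\kappa^n\|y_0\|$. By (5), $k_n$ and $p$ have norm at most $r=d+\kappa^n\|y_0\|\le R$, while their midpoint has norm at least $d$. Hence

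$$c\|k_n-p\|^q\le r^{q-1}(r-d)\le R^q\kappa^n .$$

Now (5) and (6) give

$$\|y_{n+1}-p\|\le(1-2a)\|y_n-p\|+(1+2c^{-1/q})R\kappa^{n/q}.$$

The estimate follows by induction, since $\|y_0-p\|\le R$ and $\kappa\le\kappa^{1/q}$. ∎

REMARK 1. For $\alpha_n=\frac12$ and $y_0\in K$, the process (4) is the contracting-point method of Doikov and Nesterov [**5**] for minimizing the norm on $K$. In that case the geometric decrease of the values $\|y_n\|-d$ is contained in [**5**, Lemma 1]. The excluded choice $\alpha_n=1$ gives, up to signs, alternating projections between $K$ and $-K$. For that method see [**3**] in Hilbert space and [**11**] for subspaces of normed spaces.

**3. A characterization theorem.** We shall show that none of the hypotheses on the space in Theorem 1 can be omitted. The difficulty lies with the Kadec–Klee property. A minimizing sequence that fails to converge in norm is easy to find, but we need a single convex set whose *exact* closest points drive the iteration along such a sequence.

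Suppose that $X$ is strictly convex and reflexive and lacks the Kadec–Klee property. Then there are $\delta>0$ and unit vectors $v_i,p$ with

$$v_i\rightharpoonup p,\qquad\|v_i-p\|\ge8\delta .$$

Fix $f\in X^*$ with $\|f\|=f(p)=1$. The next lemma rests on the classical duality, due to Šmulian, by which the dual norm is Gâteaux but not Fréchet differentiable at such an $f$.

LEMMA 3. *In this situation, let $y\notin\mathbb Rp$ and $F=\operatorname{span}\{p,y\}$. There are $\varepsilon_j>0$, $\phi_j\in X^*$ and $e_j\in X$ such that, with $g_j=f+\phi_j$,*

(i) *$\phi_j(p)=0$, $\phi_j(y)=\varepsilon_j$ and $\|\phi_j\|\to0$;*

(ii) *$g_j(e_j)=\|g_j\|\,\|e_j\|=1$ and $e_j\rightharpoonup p$;*

(iii) *$\phi_j(e_j)=o(\varepsilon_j)$;*

(iv) *$\liminf_j\operatorname{dist}(e_j,F)\ge\delta$.*

PROOF. For $g\in X^*$ with $g(p)=1$, let $e(g)$ be the point of least norm in $\{g=1\}$. Thus $\|e(g)\|=1/\|g\|\le1$. If $g\to f$ in norm, then $f(e(g))\to1$. By strict convexity, $p$ is the only point of the unit ball at which $f=1$. Weak compactness of the ball therefore gives $e(g)\rightharpoonup p$.

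Choose $\psi\in X^*$ with $\psi(p)=0$ and $\psi(y)=1$. For $e=e(f+\varepsilon\psi)$ we have $1\le\|e\|+\varepsilon\psi(e)$, and $\psi(e)\to0$ as $\varepsilon\downarrow0$. Hence $\|f+\varepsilon\psi\|\le1+o(\varepsilon)$. We may thus choose $0<\varepsilon_j<1/j$ so that, with $s_j=\varepsilon_j/j$,

$$\|f+\varepsilon_j\psi\|\le1+\delta s_j .$$

Next let $\lambda=\liminf\operatorname{dist}(v_i,F)$. Since $F$ is finite dimensional and contains $p$, there is $w\in F$ with $\|v_i-p-w\|\to\lambda$ along a subsequence. Weak lower semicontinuity of the norm gives $\|w\|\le\lambda$, and so $8\delta\le2\lambda$.

For each $j$ we can therefore select a term $v$ of the sequence $(v_i)$ with

$$\operatorname{dist}(v,F)\ge3\delta,\qquad(f+\varepsilon_j\psi)(v)\ge1-\delta s_j .$$

Take $h_j\in X^*$ of norm one, vanishing on $F$, with $h_j(v)\ge3\delta$. Set

$$\phi_j=\varepsilon_j\psi+s_jh_j,\qquad e_j=e(f+\phi_j).$$

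Then (i) and (ii) hold, and (iii) follows from $|\phi_j(e_j)|\le\varepsilon_j(|\psi(e_j)|+1/j)$. Finally,

$$1+2\delta s_j\le g_j(v)\le\|g_j\|=\frac{g_j(e_j)}{\|e_j\|}\le1+\delta s_j+s_j\frac{h_j(e_j)}{\|e_j\|}.$$

So $\operatorname{dist}(e_j,F)\ge h_j(e_j)\ge\delta\|e_j\|$, and $\|e_j\|\to1$. ∎

For a given sequence $(\alpha_n)$, say that $X$ has the *weak convergence property* if, for all $C$, $u$ and $x_0$, the closest points required in (1) exist and every resulting sequence $(x_n)$ converges weakly. The *norm convergence property* is defined in the same way, with convergence in norm.

THEOREM 2. *Let $X$ be a Banach space, and fix any admissible sequence $(\alpha_n)$.*

(a) *$X$ has the weak convergence property if and only if it is strictly convex and reflexive.*

(b) *$X$ has the norm convergence property if and only if it is strictly convex and reflexive and has the Kadec–Klee property.*

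*When either property holds, the limit is the unique solution of $x+Px=u$. It is a norm-to-weak continuous function of $u$ in case* (a), *and a norm continuous one in case* (b).

PROOF. Sufficiency and the final assertions were proved in §2.

*Necessity in* (a). Reflexivity is needed merely for the process to be defined. If each half-space $\{\ell\ge1\}$, $0\ne\ell\in X^*$, has a point closest to $0$, then every functional attains its norm. By James's theorem [**8**], $X$ is then reflexive.

Suppose that the unit sphere contains a segment $C=[v,v']$ with $v\ne v'$. Take $u=0$ and $y_0=v$. Then $y_n\in C$ and $\|y_n+z\|=2$ for all $z\in C$, so any point of $C$ may serve as $z_n$. Choose $z_n=v'$ and $z_n=v$ on alternate long stretches. Since $\sum\alpha_n=\infty$, we can make both $v$ and $v'$ cluster points of $(y_n)$. Hence the weak convergence property forces strict convexity.

*Necessity in* (b). By (a), we may assume that $X$ is strictly convex and reflexive. Suppose that it lacks the Kadec–Klee property, and let $p,f,\delta$ be as above. Take $u=0$ and any $y_0\notin\mathbb Rp$ with $f(y_0)=1$.

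We construct indices $0=N_0<N_1<\cdots$, vectors $y_n,z_n$ satisfying (4), and half-spaces

$$H_i=\{f+\Phi_i\ge1-\gamma_i\},\qquad\Phi_i\in X^*,\quad\Phi_i(p)=0,\quad\gamma_i>0 .$$

At stage $k$, with $N=N_k$, we require:

(A) $y_N\notin\mathbb Rp$, $\ 1\le f(y_N)<2$, and $|\Phi_i(y_N)|<\gamma_i$ for $i<k$;

(B) $f(z_n)>1$ and $z_n\in H_i$ for all $n<N$ and $i<k$;

(C) $z_n$ is the point of $H_i$ closest to $-y_n$ whenever $i<k$ and $N_i\le n<N_{i+1}$.

These conditions hold for $k=0$. Assume them at stage $k$, and put

$$\rho_n=\prod_{N\le i<n}(1-2\alpha_i).$$

Since $\sum\alpha_n=\infty$, there is a first $N'>N$ with $\rho_{N'}\le\frac14$. The numbers $\rho_N=1,\dots,\rho_{N'-1}$ are positive and decreasing, and $|\rho_{N'}|<\rho_{N'-1}$. Fix $\gamma$ such that

$$|\rho_{N'}|<\gamma<\rho_n\qquad(N\le n<N').\tag{7}$$

Apply Lemma 3 to $y=y_N$. We suppress the index $j$ and write $\varepsilon,\phi,g,e$. All limits below are taken as $j\to\infty$, with $N$, $N'$ and $\gamma$ fixed. Let $H=\{g\ge1-\gamma\varepsilon\}$. For $N\le n<N'$ define

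$$t_n=1-\gamma\varepsilon+g(y_n),\qquad z_n=t_ne-y_n,$$

and define $y_{n+1}$ by (4). Then $y_{n+1}=(1-2\alpha_n)y_n+\alpha_nt_ne$, and hence

$$y_n=\rho_ny_N+\sigma_ne\quad(N\le n\le N'),\qquad z_n=-\rho_ny_N+(t_n-\sigma_n)e\quad(N\le n<N'),\tag{8}$$

where $\sigma_n=g(y_n)-\rho_ng(y_N)$.

Since $g(z_n)=1-\gamma\varepsilon$, the number $g(y_n)$ is a convex combination of $g(y_N)$ and $1-\gamma\varepsilon$, with weights independent of $j$. It therefore has a limit $\tau_n\in[1,f(y_N)]$, and

$$t_n\to1+\tau_n,\qquad\sigma_n\to\tau_n-\rho_nf(y_N).$$

We check that for large $j$ the choices $N_{k+1}=N'$, $\Phi_k=\phi$, $\gamma_k=\gamma\varepsilon$ satisfy (A)–(C).

First, let $N\le n<N'$. We have $z_n\in H$ and $t_n>0$, and every $z\in H$ satisfies

$$\|y_n+z\|\ge\frac{g(y_n+z)}{\|g\|}\ge t_n\|e\|=\|y_n+z_n\| .$$

This proves (C). For $n<N$ we have $g(z_n)\to f(z_n)>1$, so the earlier points also lie in $H$.

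Second, (8) and parts (i) and (iii) of Lemma 3 give

$$\phi(y_{N'})=\rho_{N'}\varepsilon+o(\varepsilon),$$

$$f(z_n)=g(z_n)-\phi(z_n)=1+(\rho_n-\gamma)\varepsilon+o(\varepsilon)\qquad(N\le n<N').$$

By (7), $|\phi(y_{N'})|<\gamma\varepsilon$ and $f(z_n)>1$. It follows from (4) that $f(y_{N'})\ge1$. Also $f(y_{N'})\to\tau_{N'}<2$.

Third, let $i<k$. Since $\Phi_i(e)\to\Phi_i(p)=0$, (8) gives

$$\Phi_i(y_{N'})\to\rho_{N'}\Phi_i(y_N),\qquad\Phi_i(z_n)\to-\rho_n\Phi_i(y_N)\quad(N\le n<N').$$

These limits have modulus less than $\gamma_i$. Thus $|\Phi_i(y_{N'})|<\gamma_i$. Since $f(z_n)>1$, we also get $z_n\in H_i$, which completes (B).

Finally, $\lim\sigma_{N'}>1-\frac14\cdot2=\frac12$. By (8) and part (iv) of Lemma 3,

$$\operatorname{dist}\big(y_{N'},\operatorname{span}\{p,y_N\}\big)\ge\delta/2\tag{9}$$

for large $j$. In particular $y_{N'}\notin\mathbb Rp$, which completes (A). Only finitely many conditions have been imposed on $j$, so the induction continues.

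Now let $C=\bigcap_kH_k$. By (B), this closed convex set contains every $z_n$. By (C), $z_n=P(-y_n)$. Hence $x_n=-y_n$ is the sequence (1) for $u=0$. By (9), $\|x_{N_{k+1}}-x_{N_k}\|\ge\delta/2$ for all $k$, so it does not converge in norm. ∎

REMARK 2. The two classes in Theorem 2 are different. On $\ell^2$ consider the equivalent norm

$$\|v\|^2=\max\Big\{v_1^2,\ \sum_{i\ge2}v_i^2\Big\}+\sum_{i\ge1}2^{-i}v_i^2 .$$

It is strictly convex because of the last sum. For the coordinate vectors we have $\mathbf e_1+\mathbf e_i\rightharpoonup\mathbf e_1$ and $\|\mathbf e_1+\mathbf e_i\|\to\|\mathbf e_1\|$, while $\|\mathbf e_i\|\ge1$. So the norm convergence asserted in [**9**, Theorem 3] does not extend to all strictly convex reflexive spaces.

**4. The range of the parameters.** Admissibility cannot be weakened in Theorem 1, even for exact projections in three dimensions.

THEOREM 3. *Let $(\alpha_n)$ be a sequence in $(0,1)$ that is not admissible. Then there are a strictly convex norm on $\mathbb R^3$, a compact convex set $C$ and a point $x_0$ for which the sequence* (1), *with $u=0$, does not converge to the solution of $x+Px=0$.*

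PROOF. If $\sum\alpha_n<\infty$, take $C=\{0\}$ and $x_0\ne0$. Assume, then, that $\sum\alpha_n=\infty$ and that (2) fails for every $M$. We construct an orbit in the Euclidean plane, attach a divergent third coordinate, and then choose the norm.

*The plane orbit.* Let $|\cdot|$ be the Euclidean norm on $\mathbb R^2$, let $b=(2,0)$, and let $\Omega$ be the open right half-plane. For $\eta\in\Omega$ put

$$R=|\eta+b|>2,\qquad\nu=(\eta+b)/R,\qquad\zeta=b-\nu .$$

Then $\eta+\zeta=(R-1)\nu$. The smooth map $T_n\eta=(1-\alpha_n)\eta+\alpha_n\zeta$ sends $\Omega$ into itself. Its Jacobian $(1-\alpha_n)(1-\alpha_n-\alpha_n/R)$ vanishes at most on a circle, so preimages of null sets under $T_n$ are null. We can therefore choose $\eta_0$ so that no point of the orbit $\eta_{n+1}=T_n\eta_n$ lies on the horizontal axis.

Let $R_n,\nu_n,\zeta_n$ correspond to $\eta_n$, and let $\theta_n\in(0,\pi/2)$ be the angle between $\nu_n$ and $b$. We have

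$$\eta_{n+1}+b=\lambda_n\nu_n+2\alpha_nb,\qquad\lambda_n=(1-\alpha_n)R_n-\alpha_n>-\alpha_n .$$

Since $\lambda_n\cos\theta_n+4\alpha_n>|\lambda_n|\cos\theta_n$, it follows that

$$\tan\theta_{n+1}=\frac{|\lambda_n|\sin\theta_n}{\lambda_n\cos\theta_n+4\alpha_n}<\tan\theta_n .$$

The angles decrease strictly, so each $\nu_n$ is isolated from the others. Hence

$$\mu_n:=\inf_{m\ne n}\nu_n\cdot(\zeta_m-\zeta_n)=\inf_{m\ne n}(1-\nu_n\cdot\nu_m)>0 .$$

*The third coordinate.* Condition (2) fails on every tail of the sequence. Choose successive disjoint intervals $I_1,I_2,\dots$ with

$$\sum_{n\in I_j}\alpha_n>2j\Big(1+\sum_{n\in I_j}\beta_n\Big).\tag{10}$$

Define $w_0=0$ and $w_{n+1}=(1-2\alpha_n)w_n+\alpha_n\xi_n$, where $\xi_n$ is chosen as follows. If $n\in I_j$ and $|w_n|\le1$, take $\xi_n=\pm1/j$ with $\xi_n(1-2\alpha_n)w_n\ge0$. Otherwise take $\xi_n=0$. Then $|\xi_n|\le1$, $\xi_n\to0$ and $|w_n|\le2$.

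The sequence $(w_n)$ has no limit. Indeed, $w_{n+1}-w_n=\alpha_n(\xi_n-2w_n)$ and $\sum\alpha_n=\infty$, so the only possible limit is $0$. If $w_n\to0$, then for large $j$

$$|w_{n+1}|=(1-2\beta_n)|w_n|+\alpha_n/j\qquad(n\in I_j).$$

Summing over $I_j$ gives $j^{-1}\sum_{I_j}\alpha_n\le1+2\sum_{I_j}\beta_n$, contrary to (10).

Put $y_n=(\eta_n,w_n)$ and $z_n=(\zeta_n,\xi_n-w_n)$. These vectors satisfy (4), and $(y_n)$ diverges. Let $C$ be the closed convex hull of the bounded sequence $(z_n)$. It remains to choose a norm for which $z_n=P(-y_n)$.

*The norm.* For each $j\ge1$, only finitely many $n$ satisfy $|\xi_n|>1/j$. Choose $0<\kappa_j\le2^{-j-2}$ such that $\kappa_j\le2^{-j-2}\mu_n/6$ for all these $n$, and set

$$\omega(s)=\sum_{j\ge1}\kappa_j\big(\max\{|s|-1/j,\,0\}\big)^2 .$$

This function is even, continuously differentiable and strictly convex. It satisfies

$$\omega(s)\le s^2/4,\qquad\omega'(|\xi_n|)\le\mu_n/6 .$$

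The set $\{(\eta,s):|\eta|^2+\omega(s)\le1\}$ is thus the unit ball of a strictly convex norm on $\mathbb R^3$.

Fix $n$, and let $r$ be the norm of $y_n+z_n=((R_n-1)\nu_n,\xi_n)$. Then $r\ge R_n-1>1$. The number $t=(R_n-1)/r$ satisfies $t^2=1-\omega(\xi_n/r)\ge\frac34$. The vector $(2t\nu_n,\omega'(\xi_n/r))$ is an outer normal to the unit ball at $(y_n+z_n)/r$. Dividing it by $2t\ge1$, we obtain a functional $g=(\nu_n,\chi)$ with

$$g(y_n+z_n)=\|g\|\,\|y_n+z_n\|,\qquad|\chi|\le\omega'(|\xi_n|)\le\mu_n/6 .$$

The third coordinates of the points $z_m$ lie in $[-3,3]$. Hence $g(z_m-z_n)\ge\mu_n-6|\chi|\ge0$ for $m\ne n$, and so $g(z)\ge g(z_n)$ on $C$. For every $z\in C$, therefore,

$$\|y_n+z\|\ge g(y_n+z)/\|g\|\ge\|y_n+z_n\| .$$

Thus $z_n=P(-y_n)$, and $x_n=-y_n$ is a divergent sequence of the form (1). ∎

REMARK 3. In Hilbert space the weaker condition $\sum\beta_n=\infty$ suffices. There $2P-I$ is nonexpansive, so the map

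$$(1-\alpha_n)I-\alpha_nP=(1-\tfrac32\alpha_n)I-\tfrac12\alpha_n(2P-I)$$

has Lipschitz constant at most $\max\{1-\alpha_n,\,2\alpha_n-1\}\le1-\beta_n$. For example, the parameters $\alpha_n=1-1/(n+2)$ give convergence in every Hilbert space. They violate (2), so by Theorem 3 they fail in a three-dimensional strictly convex space.

## REFERENCES

1. A. L. Brown, *A rotund reflexive space having a subspace of codimension two with a discontinuous metric projection*, Michigan Math. J. **21** (1974), 145–151.

2. R. E. Bruck, *The iterative solution of the equation $y\in x+Tx$ for a monotone operator $T$ in Hilbert space*, Bull. Amer. Math. Soc. **79** (1973), 1258–1261.

3. W. Cheney and A. A. Goldstein, *Proximity maps for convex sets*, Proc. Amer. Math. Soc. **10** (1959), 448–450.

4. C. E. Chidume, *An iterative process for nonlinear Lipschitzian strongly accretive mappings in $L_p$ spaces*, J. Math. Anal. Appl. **151** (1990), 453–461.

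5. N. Doikov and Yu. Nesterov, *Affine-invariant contracting-point methods for convex optimization*, arXiv:2009.08894 (2020).

6. W. G. Dotson, Jr., *An iterative process for nonlinear monotonic nonexpansive operators in Hilbert space*, Math. Comp. **32** (1978), 223–225.

7. K. Fan and I. Glicksberg, *Some geometric properties of the spheres in a normed linear space*, Duke Math. J. **25** (1958), 553–568.

8. R. C. James, *Characterizations of reflexivity*, Studia Math. **23** (1964), 205–216.

9. M. Z. Nashed, *A decomposition relative to convex sets*, Proc. Amer. Math. Soc. **19** (1968), 782–786.

10. E. V. Oshman, *A continuity criterion for metric projections in Banach spaces*, Math. Notes **10** (1971), 697–701.

11. W. J. Stiles, *Closest-point maps and their products*, Nieuw Arch. Wisk. (3) **13** (1965), 19–29.

12. L. P. Vlasov, *Continuity of the metric projection*, Math. Notes **30** (1981), 906–909.
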